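# Bargaining from a Nash Equilibrium Is Easier than Finding One: A Strict Black-Box Hierarchy for Two-Phase Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase optimizers for multi-objective learning compute a Nash equilibrium of a game between the objectives, record its losses as a disagreement point, and bargain from there. We determine how the difficulties of these three objects compare, for smooth convex losses and black-box reductions. Reaching the bargaining solution, or any point approximately as good for every objective as some equilibrium, takes exponentially many gradient evaluations. This holds already for two objectives and constant accuracy. Nevertheless, at any sufficiently small fixed accuracy, the bargaining solution is strictly easier than its own disagreement point, which is strictly easier than the equilibrium. In particular, exponentially many adaptive calls to a solver for approximate equilibrium payoffs do not suffice to find an equilibrium. Adding one objective, or refining the accuracy by a constant factor, makes bargaining strictly harder. All these statements follow from a classification of the problems by the number of bits they reveal about an equilibrium.

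## 1 Introduction

Training one model on several tasks leads to a vector of losses,

$$\min_{\theta}\ \big(f_1(\theta),\dots,f_h(\theta)\big),\qquad h\ge2. \tag{1}$$

Problem (1) usually has many Pareto-optimal points, so an optimizer needs a rule for choosing one. Foglia, Pisani and Colao [1], following [2], choose by Nash bargaining [3]. They give each objective a block of $\theta=(\theta_1,\dots,\theta_h)$ and first solve the game

$$\min_{\theta_i} f_i(\theta_1,\dots,\theta_h),\qquad i=1,\dots,h. \tag{2}$$

A second phase maximizes the product of the gains over the resulting equilibrium $\theta^{\rm NE}$. Their guarantee for the first phase is local and assumes a coercive game Jacobian.

The bargaining problem depends on $\theta^{\rm NE}$ only through $h$ numbers. This raises two questions. Can the output of the two phases be obtained cheaply by another route? If not, is it as hard as the equilibrium?

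Existing hardness results do not settle the comparison. Finding an equilibrium is PPAD-complete, already for two players and inverse-polynomial accuracy [4, 5], and Brouwer fixed points need exponentially many queries [6]. These results concern the strategies. Deciding whether an equilibrium with *prescribed* payoffs exists is NP-hard [7], but a two-phase method accepts whichever equilibrium it meets. Etessami and Yannakakis [8] formulated problems that ask for partial information about some fixed point, and the case of a unique equilibrium is studied in [9]. Closest in spirit, Fenner, Fortnow, Naik and Rogers [10] compared computing one bit of a solution of a total search problem with computing all of it. The obstacle to a search by bits is that successive answers may describe different solutions.

**Main Contributions.** We answer both questions negatively in the black-box model of search problems [11]. With $h$ objectives and accuracy $\varepsilon$, bargaining is equivalent to learning
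$$(h-1)\big(\log_2(1/\varepsilon)\pm O(1)\big)$$
bits about some solution of a PPAD problem. For the disagreement point, $h-1$ is replaced by $h$. Our central result is that such information cannot be accumulated over calls: questions with $K$ possible answers about solutions of total problems do not determine the answer to one question with $K+1$ possible answers. For small fixed accuracy this gives the strict chain

$$\text{Pareto point}\ \prec\ \text{bargaining solution}\ \prec\ \text{disagreement point}\ \prec\ \text{Nash equilibrium}.$$

It also gives strict hierarchies in the number of players and in the accuracy. To our knowledge, this is the first separation of equilibrium payoffs from equilibrium strategies under adaptive reductions.

Section 2 defines the problems and describes the method. Section 3 states the hierarchy and its consequences, and Section 4 concludes. The proofs are given in the appendix.

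## 2 Method

An *instance* consists of a block partition of $[0,1]^d$, convex losses $f_i:[0,1]^d\to[0,1]$ with $L$-Lipschitz gradients ($L\ge1$), and a tolerance $\eta>0$. An *evaluation* returns all the losses and their gradients at one point. An *$\eta$-equilibrium* is a point at which no player can lower its loss by more than $\eta$ by changing its own block.

Given an $\eta$-equilibrium $\theta^{\rm NE}$, put $\delta_i=f_i(\theta^{\rm NE})$. An associated *bargaining point* is any

$$\theta^{\rm NB}\in\arg\max_\theta\ \sum_{i=1}^h\log\big(\eta+\delta_i-f_i(\theta)\big). \tag{3}$$

The shift $\eta$ keeps (3) well posed when no strict improvement exists. For $\eta\le\varepsilon\le1$ we consider four problems.

- $\mathsf{Nash}_h$: find an $\eta$-equilibrium. Here we set $\varepsilon=1$.
- $\mathsf{Payoff}_{h,\varepsilon}$: find a vector within $\varepsilon$ of $\delta$ in every coordinate.
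- $\mathsf{Bargain}_{h,\varepsilon}$: find $\theta$ with $f_i(\theta)\le f_i(\theta^{\rm NB})+\varepsilon$ for all $i$.
- $\mathsf{Improve}_{h,\varepsilon}$: find $\theta$ with $f_i(\theta)\le\delta_i+\varepsilon$ for all $i$.

In the last three, an answer is correct if it is correct for at least one $\eta$-equilibrium.

A *reduction* is a randomized adaptive algorithm that evaluates its input and calls solvers on auxiliary instances. An auxiliary instance is specified by its parameters and by a deterministic procedure that evaluates it using evaluations of the input. A solver may return any correct answer, and may return anything if the procedure does not define an instance. The reduction must work for every such solver.

A reduction has *cost* at most $T$ if it makes at most $T$ evaluations and calls, and each auxiliary instance has dimension at most $T$ and uses at most $T$ input evaluations per point. Other computation is free.

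Let $k=h$ for $\mathsf{Payoff}$, and $k=h-1$ for $\mathsf{Bargain}$ and $\mathsf{Improve}$. The lower and upper *capacities* of these problems are

$$K^-=\big\lfloor(240\,\varepsilon)^{-k}\big\rfloor,\qquad K^+=\big\lfloor(6/\varepsilon)^{k}\big\rfloor .$$

For $\mathsf{Nash}$ both capacities are infinite.

### 2.1 Competitive phase: Answers from different equilibria

We encode in a convex game a matching between $N+1$ pigeons and $N$ holes. Every equilibrium identifies an unmatched vertex. The vertices are divided into at most $K^-$ classes, and the class determines how the losses are shared at the equilibrium. Any correct answer therefore reveals the class of an unmatched vertex.

To defeat a reduction, we answer each call as if a randomly chosen *matched* pigeon were unmatched. These answers say almost nothing about the actual solutions. We then make them true by deleting a small random set of edges. Since each call has few possible answers, some newly unmatched pigeon produces the same answer as the imaginary one.

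### 2.2 Cooperative phase: Bargaining from a short message

Let $\theta^\star$ be $\theta^{\rm NB}$ for $\mathsf{Bargain}$ and $\theta^{\rm NE}$ for $\mathsf{Improve}$. Let $\theta^\circ$ satisfy $f_i(\theta^\circ)\le f_i(\theta^\star)+\varepsilon/4$ for all $i$. Round $f_i(\theta^\circ)-f_h(\theta^\circ)$ to the nearest multiple $\nu_i$ of $\varepsilon/2$. We call $\nu$ the *color*. Since $\nu_h=0$, there are at most $(4/\varepsilon+2)^{h-1}$ colors, and hence at most $K^+$.

Knowing only $\nu$, minimize the convex function $\max_i(f_i-\nu_i)$ to accuracy $\varepsilon/4$. By Fact 2 in the appendix, this takes $O(d\log(2/\varepsilon))$ evaluations. The result $\theta$ is a correct answer, because

$$f_i(\theta)\le\nu_i+f_h(\theta^\circ)+\tfrac\varepsilon2\le f_i(\theta^\circ)+\tfrac{3\varepsilon}4\le f_i(\theta^\star)+\varepsilon. \tag{4}$$

For $\mathsf{Payoff}$, the color is $\delta$ rounded to multiples of $\varepsilon/2$. It takes at most $K^+$ values and is itself a correct answer.

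Trying every color in (4) produces a list that contains an answer for every equilibrium, in the manner of the approximate Pareto sets of [12]. The difficulty lies in choosing from this list.

## 3 A strict hierarchy below Nash equilibrium

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1 (Capacity cannot be amplified).** *Let $A$ be one of the four problems, with $h$ players and accuracy $\varepsilon$. Let $n,K,J$ be integers with*
$$2\le K<J\le\min\{K^-(A),\,2^{n/40}\}.$$
*Consider a reduction for $A$, of cost at most $2^{n/40}$, that may call solvers for any problems $B$ with $K^+(B)\le K$. There are correct solvers and an instance with $C^\infty$ losses,*
$$d=4n+2h+2,\qquad L=1/\varepsilon,\qquad \eta=(\varepsilon/d)^C,$$
*on which the reduction succeeds with probability at most*
$$\min\Big\{1-\frac1J,\ \frac{Kn+1}{J}\Big\}+O\big(n^4\,2^{-n/12}\big).$$

**Theorem 2 (Capacity suffices).** *If $K^+(B)\le K^-(A)$, then $B$ reduces deterministically to $A$ with one call. The cost is polynomial in the dimension, the numbers of players and $\log(L/\eta)$. The same holds for $B=\mathsf{Nash}$ once $\log K^-(A)$ exceeds a fixed polynomial in $d$ and $\log(L/\eta)$.*

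Write $B\prec A$ if $B$ reduces to $A$ at polynomial cost, while every reduction from $A$ to $B$ of cost $2^{o(d)}$ errs with probability bounded away from zero. For fixed parameters, the two theorems give
$$K^+(B)<K^-(A)\quad\Longrightarrow\quad B\prec A .$$

**Corollary 1.**

1. *Solving $\mathsf{Improve}_{2,\varepsilon}$ or $\mathsf{Bargain}_{2,\varepsilon}$ with $\varepsilon=10^{-3}$ and success probability $3/4$ requires $2^{\Omega(d)}$ evaluations, even for constant $L$ and inverse-polynomial $\eta$.*
2. *For an absolute $c>0$, every reduction for $\mathsf{Nash}_2$ of cost $2^{cd}$ has worst-case success probability $2^{-\Omega(d)}$, even with solvers for $\mathsf{Payoff}$, $\mathsf{Bargain}$ and $\mathsf{Improve}$ at all $(h,\varepsilon)$ satisfying $h\log_2(6/\varepsilon)\le cd$.*
3. *For fixed $h\ge2$ and $\varepsilon\le1440^{-h}$,*
$$\mathsf{Bargain}_{h,\varepsilon}\prec\mathsf{Payoff}_{h,\varepsilon}\prec\mathsf{Nash}_2,\qquad \mathsf{Bargain}_{h,\varepsilon}\prec\mathsf{Bargain}_{h+1,\varepsilon}.$$
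4. *For all fixed $h$ and $\varepsilon$, $\mathsf{Bargain}_{h,\varepsilon}\prec\mathsf{Bargain}_{h,\varepsilon/3000}$.*

*Proof.* For item 1, take $K=2$ and $J=3$ in Theorem 1. For item 2, take $K=\lfloor2^{n/80}\rfloor$ and $J=\lfloor2^{n/40}\rfloor$. In items 3 and 4, the upper capacity on the left of each relation is smaller than the lower capacity on its right. ∎

By contrast, minimizing $\sum_if_i$ gives an approximate Pareto point with $O(d\log(h/\varepsilon))$ evaluations. The exponential cost in item 1 comes entirely from the comparison with an equilibrium.

The underlying combinatorial result, Lemma 1 below, applies to all total problems with short certificates. It has two further consequences.

- Approximating the payoffs of some equilibrium of a bimatrix game to inverse-polynomial accuracy is a question with polynomially many answers about a PPAD solution. A proof that it is PPAD-hard would reduce End-of-Line to such questions, and no such reduction is black-box.
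- A unique solution can be read one bit at a time. Hence End-of-Line has no efficient randomized black-box reduction to instances promised to have a unique solution.

## 4 Conclusion

The output of a two-phase optimizer lies strictly between convex optimization and equilibrium computation. Convexity and smoothness of the losses do not make it tractable, so any efficient method needs further structure, such as the coercivity assumed in [1]. At the same time, the first phase solves a strictly harder problem than the output requires.

Our results are unconditional but concern the black-box model. They do not exclude reductions that use an explicit description of the losses, or that run the solver inside the losses of an auxiliary game. These cases remain open.

## Appendix A. The hierarchy: constructions and proofs

Put $N=2^n-1$. The *pigeons* are the strings in $\{0,1\}^n$, and the *holes* are a second copy of the nonzero strings. A *matching* $x$ is a set of disjoint pigeon–hole edges. A string $v$ is *exposed* if pigeon $v$ or hole $v$ is unmatched. Every matching has an exposed string.

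Finding an exposed string is the End-of-Line problem. An arc $u\to v$ becomes the edge $(u,v)$, the known source is $0$, and each isolated nonzero vertex is matched to itself.

**Imported facts.** We use four standard results.

*Fact 1* [13]. Every instance has an exact equilibrium. By convexity, a point is an equilibrium exactly when each block satisfies its first-order optimality condition.

*Fact 2* [14, Theorem 2.1]. A continuous convex function $[0,1]^d\to[-B,B]$ can be minimized to accuracy $2B(1-1/e)^{t/d}$ with $t$ evaluations of the function and a subgradient.

*Fact 3* [15; see also 8]. Let $\Phi:[0,1]^d\to[0,1]^d$ be $L'$-Lipschitz and let $\tau>0$. There is an End-of-Line instance each of whose solutions yields a point with $\|\Phi(\theta)-\theta\|\le\tau$. The string length, and the number of evaluations of $\Phi$ needed to find the neighbors of a vertex, are polynomial in $d$ and $\log(L'/\tau)$.

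*Fact 4* (from the extension theorem in [16, Chapter 3, §6]). Suppose a smooth vector field on a simply connected open planar set has exactly two zeros, of indices $+1$ and $-1$. Then it can be changed on a compact subset into a smooth field without zeros.

**Queries with few answers.** A *term* of width $w$ is a conjunction of at most $w$ statements of the form "this edge is present" or "this vertex is unmatched". A *$(K,w)$-query* is a list of such terms, each carrying one of $K$ colors, such that every matching satisfies at least one term. A color is *valid* for $x$ if $x$ satisfies a term of that color. A *valid oracle* for $x$ assigns a valid color to every query.

The partner of a vertex can be read with $n+1$ queries with two colors and width one. Ordinary access to $x$ is therefore a special case. The stability argument in Step 1 below is related to the fixing lemmas of [17].

**Lemma 1 (Few colors do not determine more).** *Let $2\le K<J$ and $1\le r\le J$. Divide the strings into $J$ classes whose sizes differ by at most one. Consider a randomized algorithm that makes at most $q$ adaptive $(K,w)$-queries. For some matching and some valid oracle, it outputs the class of an exposed string with probability at most*
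$$\frac rJ+q\,e^{-(r-1)/K}+\frac{60\,q^2wJ^3}{N^{1/3}}.$$
*The middle term can be omitted when $r=J-1$.*

*Proof.* We may assume $N\ge J^9$, since otherwise the bound is trivial. We may also assume that no query is repeated. We construct a random matching and a valid oracle independently of the algorithm's coins. By averaging, it suffices to prove the bound for this random pair.

*Step 1: a simulated run.* For a matching $x$, let $x_c$ be the set of its edges with both ends in class $c$. A term is *admissible* for a pigeon $u$ if

- all its edges belong to $x$ and avoid pigeon $u$, and
- it declares no vertex other than pigeon $u$ to be unmatched.

Given a query, the *term of an edge* $(u,v)\in x$ is the first term admissible for $u$, if there is one. The *color of the edge* is the color of that term.

For every query and every class $c$, fix an independent uniformly random ordering of the pigeon–hole pairs inside class $c$. To answer a query, select in each class the first pair that belongs to $x$. Return a most frequent color among the $J$ selected edges, breaking ties in a fixed way. Abort if a selected edge or its term does not exist. Running the algorithm with these answers defines the *simulated run on $x$*.

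Let $W(x)$ consist of all selected edges and all edges of their terms. Then $|W(x)|\le s:=qJ(w+1)$. Deleting edges creates no new edge and no new admissible term, so it cannot change a first choice that survives. By induction on the steps,

$$W(x)\subseteq\tilde x\subseteq x\quad\Longrightarrow\quad\text{the simulated runs on $x$ and $\tilde x$ coincide.} \tag{5}$$

This includes runs that abort.

*Step 2: the run does not locate the unmatched pigeon.* From now on $x$ is uniform among matchings with $N$ edges, and $t$ is its unmatched pigeon. Choose a uniform edge $e=(u,v)$ of $x$, and put
$$e'=(t,v),\qquad x'=(x\setminus\{e\})\cup\{e'\}.$$
The map $(x,e)\mapsto(x',e')$ is an involution, so the two pairs have the same law. Each of the events $e\in W(x)$ and $e'\in W(x')$ has probability at most $s/N$. Since $x\setminus\{e\}=x'\setminus\{e'\}$, property (5) gives

$$\Pr[\text{the runs on $x$ and $x'$ differ}]\le 2s/N. \tag{6}$$

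Let $o(x)$ be the output of the run, undefined if it aborts, and let $c(\cdot)$ denote the class. The unmatched pigeon of $x'$ is $u$, which is uniform among the matched pigeons of $x$. Hence

$$\Pr[o(x)=c(t)]=\Pr[o(x')=c(u)]\le\Pr[o(x)=c(u)]+\frac{2s}N\le\frac1J+\frac{2s+2}{N}. \tag{7}$$

*Step 3: the run rarely aborts.* Each $|x_c|$ is hypergeometric, with mean at least $N/(2J^2)$ and variance at most its mean. Call $x$ *balanced* if $|x_c|\ge m:=N/(4J^2)$ for all $c$. By Chebyshev's inequality, $x$ is unbalanced with probability at most $8J^3/N$.

Let $\beta_j$ be the fraction of edges of $x$ that have no term in the $j$-th query. Put $\beta_j=0$ if that query is not reached.

Consider the $j$-th query of the run on $x'$, and its first term satisfied by $x'$. Given $x'$ and the run, the edge $e'$ is uniform in $x'$. The term therefore contains $e'$ with probability at most $w/N$. If it does not, it is admissible for $u$ in $x$, because pigeon $u$ is the only unmatched vertex of $x'$. Together with (6), this shows
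$$\mathbb E\beta_j\le(2s+w)/N\le3s/N.$$

The orderings attached to the $j$-th query have not been used before. Given $x$ and the past, the selected edge of class $c$ is thus uniform in $x_c$. Therefore

$$\Pr[x\text{ is balanced and the run aborts}]\le\sum_{j\le q}\frac{N\,\mathbb E\beta_j}{m}\le\frac{3qs}m. \tag{8}$$

*Step 4: making the answers true.* Let $R$ consist of $c(t)$ and $r-1$ other classes chosen uniformly. From each nonempty $x_c$, draw $M=\lceil N^{1/3}\rceil$ edges uniformly with replacement. Given $x$, these choices are independent of each other and of the run. Delete the drawn edges whose class lies in $R$, and call the result $x^-$. Every exposed string of $x^-$ has its class in $R$.

Define a valid oracle for $x^-$ as follows. It returns the simulated answer computed from $x$ if that answer exists and is valid for $x^-$. Otherwise it returns the first valid color. For balanced $x$, consider three bad events.

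(a) *At some step, a selected edge has a color that no drawn edge of its class has.* Given $x$ and the past, the selected edge and the $M$ drawn edges are independent and identically distributed. At most $K$ of them can have a color that occurs only once. This event has probability at most $qJK/(M+1)$.

(b) *At some step, the term of a drawn edge contains a drawn edge.* The term of an edge never contains that edge. Each of its at most $w$ edges is hit by another draw with probability at most $M/m$. This event has probability at most $qJM^2w/m$.

(c) *At some step, no class in $R$ has a selected edge of the returned color.* At least $\lceil J/K\rceil\ge2$ classes have that color. This event has probability at most $q(1-1/K)^{r-1}$, and it is impossible if $r=J-1$.

Suppose that $x$ is balanced, the run does not abort, and none of these events occurs. By (c) and (a), each answer is the color of a deleted edge $(u,v)$. By (b), all edges of its term survive in $x^-$, where pigeon $u$ is unmatched. Thus $x^-$ satisfies the term, and the answer is valid.

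The real run on $x^-$ then equals the simulated run on $x$, and it can succeed only if $o(x)\in R$. Writing $p=\Pr[o(x)=c(t)]$, inequality (7) gives
$$\Pr[o(x)\in R]\le p+(1-p)\frac{r-1}{J-1}\le\frac rJ+\frac{2s+2}N .$$
Apart from (c), the errors add up to
$$\frac{2s+2}N+\frac{8J^3}N+\frac{3qs}m+\frac{qJK}{M+1}+\frac{qJM^2w}m\le\frac{60\,q^2wJ^3}{N^{1/3}}.\qquad∎$$

**A smooth map for each matching.** The next lemma is a smooth version of the path embeddings in [6, 18]. We prove it because we need each approximate fixed point to identify a single exposed string.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that every matching determines a $C^\infty$ map $G$ from $Y=[0,1]^2\times[0,1]^{2n}$ to itself with the following properties.*

1. *The first two derivatives of $G$ are bounded by a polynomial in $n$.*
2. *The value and derivatives of $G$ at a point are determined by the partner of at most one vertex.*
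3. *If $y=(\zeta,z)$ and $\|G(y)-y\|<c_0$, then $\|z-(v,v)\|\le1/3$ for an exposed string $v$.*

*Proof.* We let $\zeta$ range over $[-5,5]^2\subset\mathbb C$ and rescale at the end. Write $\varphi=\arg\zeta$. Fix three smooth functions.

- The function $\omega$ equals $0$ on $[0,2]$ and $2\pi$ on $[3,\infty)$, and has positive derivative in between.
- The even function $\lambda$ equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$, and has negative derivative in between.
- The function $\chi$ takes values in $[0,1]$, equals $1$ near $0$, and vanishes on $[\frac13,\infty)$.

Put $\kappa(\zeta)=\zeta(1-e^{i\omega(|\zeta|)})$, which vanishes unless $2<|\zeta|<3$. Let $\Omega$ be the union of the open unit disc and the sector $\{0<|\zeta|<4,\ -1<\varphi<0\}$. On this star-shaped set, the field
$$-\zeta+\lambda(\varphi)\kappa(\zeta)=-\zeta\,\big(1-\lambda+\lambda e^{i\omega}\big)$$
has two zeros. The origin has index $+1$. The other zero is at $\lambda=\frac12$, $\omega=\pi$. There the bracket has Jacobian determinant $-\lambda'\omega'<0$ in polar coordinates, so the index is $-1$.

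By Fact 4, there is a smooth $\Delta$, compactly supported in $\Omega$, with

$$-\zeta+\lambda\kappa+\Delta\ne0\quad\text{on }\overline\Omega. \tag{9}$$

None of these functions depends on $n$ or on the matching.

For each angle we now define weighted *centers* $\gamma\in[0,1]^{2n}$.

- For $|\varphi|\le1$, the centers are the points $(v,v)$. The weight is $\lambda(\varphi)$ if $\varphi\ge0$ and pigeon $v$ is unmatched. It is also $\lambda(\varphi)$ if $\varphi\le0$ and either $v=0$ or hole $v$ is unmatched. In all other cases it is $1$.
- For $\frac12\le\varphi\le2\pi-\frac12$, each edge $(u,v)$ gives one center, of weight $1$. It moves along a segment from $(u,u)$ to $(u,v)$ during $[1,2]$, and from $(u,v)$ to $(v,v)$ during $[4,5]$. It is constant elsewhere, and the time profile is smooth and the same for all edges.

On their overlaps the two descriptions agree, up to centers of weight zero. Centers at the same angle are at distance at least $1$, because their first halves or their second halves are distinct strings.

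Let $D_\gamma(\zeta)$ be the weight of $\gamma$ times $\kappa(\zeta)$, plus $\Delta(\zeta)$ if $\gamma=0$. For $|\zeta|<2$, where $\kappa=0$, we use the single center $0$. Define
$$V(\zeta,z)=\Big(-\zeta+\sum_\gamma\chi(\|z-\gamma\|)D_\gamma,\ \ -\chi(|\zeta|)\,z-\sum_\gamma\chi(\|z-\gamma\|)\,|D_\gamma|^2(z-\gamma)\Big).$$

This field is smooth, and at most one center contributes near any point. The center is found by rounding one half of $z$ and reading one partner. Its derivatives in $\varphi$ have norm $O(\sqrt n)$.

Put $G=\mathrm{id}+\tau V$ for a small absolute constant $\tau>0$. This map preserves the domain: the perturbations $D_\gamma$ are bounded and vanish for $|\zeta|\ge4$, and the new $z$ is a convex combination of $z$ and a center. Properties 1 and 2 follow.

For property 3, suppose $z$ is farther than $1/3$ from $(v,v)$ for every exposed $v$. Then either $|\zeta|\ge1$ and $V=(-\zeta,0)$, or, with $\rho=\|z-\gamma\|$ for one center $\gamma$,

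$$\|V\|^2=\big|-\zeta+\chi(\rho)D\big|^2+\big(\chi(|\zeta|)+\chi(\rho)|D|^2\big)^2\rho^2 . \tag{10}$$

Here either $D=\kappa$ and $|\zeta|\ge1$, or $D=\lambda\kappa+\Delta$ and $\zeta\in\overline\Omega$. In both cases $D(\zeta)\ne\zeta$, by the definition of $\kappa$ or by (9).

It follows that (10) is positive when $\rho=0$. When $\rho>0$, its second term vanishes only if $\chi(\rho)D=0$ and $\chi(|\zeta|)=0$, and then its first term is $|\zeta|^2>0$. Finally, (10) is a continuous function of $(\zeta,\rho)$ that does not depend on $n$ and is nondecreasing in $\rho\ge1/3$. Compactness bounds it below by an absolute positive constant. ∎

**A convex game for each matching.** We combine the imitation game used in [19] with variables that turn the class of an exposed string into a division of the losses.

**Lemma 3.** *Let $A$ be one of the four problems, and let $c:\{0,1\}^n\to\{1,\dots,J\}$ with $J\le K^-(A)$. Every matching determines an instance of $A$ with $C^\infty$ losses and the parameters of Theorem 1. An evaluation uses at most one partner and two values of $c$. Every correct answer reveals $c(v)$ for an exposed string $v$, without further access to the matching.*

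*Proof.* For $p\in[0,1]^h$, let $\bar p$ be the mean of $p_2,\dots,p_h$. We choose codewords $p^1,\dots,p^J\in[0,1]^h$ and a number $\sigma\in\{0,1\}$.

- For $\mathsf{Nash}$, take $\sigma=0$ and arbitrary codewords.
- For $\mathsf{Payoff}$, take $\sigma=0$ and distinct points of a grid with spacing $9\varepsilon$.
- For $\mathsf{Bargain}$ and $\mathsf{Improve}$, take $\sigma=1$ and $p_1=1-\bar p$. Choose the vectors $(p_2,\dots,p_h)\in[0,1]^k$ at pairwise $\ell_1$-distances greater than $44k\varepsilon$.

The last choice is possible. Balls of radius $44k\varepsilon$ around a maximal such family cover the cube, and each has volume $(88k\varepsilon)^k/k!\le(240\varepsilon)^k$.

Let $\hat\chi$ be a smooth $[0,1]$-valued function equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac23,\infty)$. For $y=(\zeta,z)\in Y$, put
$$\ell(y)=\sum_v\hat\chi\big(\|z-(v,v)\|\big)\,p^{c(v)}.$$
The summands have disjoint supports.

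Player 1 controls $y\in Y$ and $a_2,\dots,a_h\in[0,1]$. Player 2 controls $y'\in Y$ and $a_1\in[0,1]$. Every other player controls one coordinate on which no loss depends. Thus $d=4n+2h+2$. With $\psi(t)=\sqrt{t^2+\varepsilon^2}-\varepsilon$, define

$$3f_1=a_1+\sigma\psi(1-a_1-\bar a)+\alpha g_1,\qquad 3f_2=a_2+\alpha g_2,\qquad 3f_i=a_i\quad(i\ge3),$$

where
$$g_1=\|y-y'\|^2+\sum_{i\ge2}\big(a_i-\ell_i(y')\big)^2+\Lambda\|y'\|^2,$$
$$g_2=\|y'-G(y)\|^2+\big(a_1-\ell_1(y)\big)^2+\Lambda\|y\|^2 .$$

A function $\|b-\Phi(y)\|^2+\Lambda\|y\|^2$ is jointly convex in $(b,y)$ when $\Lambda\ge\sup\|b-\Phi\|\,\|D^2\Phi\|$. Hence some $\Lambda$ polynomial in $d$ makes $g_1$ and $g_2$ convex. Choose $\alpha=\varepsilon/\mathrm{poly}(d)$ so that $\alpha g_i\le\varepsilon/2$ and $\alpha\|\nabla^2g_i\|\le1$.

The function $\psi$ is nonnegative and satisfies $|t|-\varepsilon\le\psi(t)\le|t|$ and $0\le\psi''\le1/\varepsilon$. The losses are therefore convex, take values in $[0,1]$, and have $(1/\varepsilon)$-Lipschitz gradients.

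Consider an $\eta$-equilibrium, and put $\xi=\sqrt{3\eta/\alpha}$. Player 2 can move to $(G(y),\ell_1(y))$, and player 1 can replace $y$ by $y'$. Hence
$$\|y'-G(y)\|\le\xi,\qquad|a_1-\ell_1(y)|\le\xi,\qquad\|y-y'\|\le\xi .$$
For $C$ large we have $2\xi<c_0$ and $\xi\le1/6$. By Lemma 2, rounding $y$ gives an exposed string $v$, and $\ell(y)=\ell(y')=p:=p^{c(v)}$. This settles the case of $\mathsf{Nash}$.

Player 1 can also set $a_i=p_i$ for all $i\ge2$. When $\sigma=1$, this changes the $\psi$-term to $\psi(p_1-a_1)\le\xi$. Therefore
$$\sigma\psi(1-a_1-\bar a)+\alpha\sum_{i\ge2}(a_i-p_i)^2\le3\eta+\xi .$$
For $C$ large, these bounds and $\alpha g_i\le\varepsilon/2$ give
$$|3\delta_i-p_i|\le\varepsilon,\qquad i=1,\dots,h.$$
Three times a correct answer to $\mathsf{Payoff}$ is then within $4\varepsilon$ of $p$ in every coordinate, which identifies $p$.

A correct answer $\theta$ to $\mathsf{Bargain}$ or $\mathsf{Improve}$ satisfies $f_i(\theta)\le\delta_i+2\varepsilon$, so $3f_i(\theta)\le p_i+7\varepsilon$. Let $a$ now denote its coordinates. For $i\ge2$ we obtain $a_i\le p_i+7\varepsilon$. Since $3f_1\ge1-\bar a-\varepsilon$, the case $i=1$ gives $\bar a\ge\bar p-8\varepsilon$. Consequently
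$$\sum_{i\ge2}|a_i-p_i|=2\sum_{i\ge2}(a_i-p_i)_+-\sum_{i\ge2}(a_i-p_i)\le22k\varepsilon,$$
which again identifies $p$. ∎

**The hierarchy.** It remains to express a solver call as a query with few colors.

*Proof of Theorem 1.* Let $T=2^{n/40}$. Apply the reduction to the instance of Lemma 3, with $J$ classes of nearly equal size. We turn it into an algorithm of the kind considered in Lemma 1.

An evaluation of the input is replaced by $n+1$ binary queries. For a call to a solver for $B$, we build a query that has one term for each matching $x$. There are two cases.

Suppose that under $x$ the auxiliary procedure defines an instance. Choose an exact equilibrium by Fact 1 and, if $B$ is $\mathsf{Bargain}$, an associated maximizer of (3). The term records the partners read while evaluating these points. Its color is the one from Section 2.2, with $\theta^\circ=\theta^\star$.

Any other matching satisfying this term gives the same values and gradients at the two points. If that matching also gives an instance, the first-order conditions show that the points are still an equilibrium and an associated bargaining point. The color therefore leads to a correct answer there too.

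Suppose instead that under $x$ the procedure does not define an instance. Then at some pair of points its outputs violate the range $[0,1]$, the gradient inequality for convex functions, or the declared Lipschitz bound. Indeed, these three conditions together imply convexity and differentiability with the reported gradients. The term records the partners read at the violating pair, and its color is arbitrary. Every matching satisfying it has the same violation, so every answer is allowed there.

We obtain a $(K,2T)$-query. Given a valid color, Section 2.2 produces a correct answer with $O(Tn)$ evaluations of the auxiliary instance. Here we use that $K^+(B)<2^{n/40}$ bounds the logarithm of its inverse accuracy by $O(n)$. Every valid oracle thus defines correct solvers.

The resulting algorithm makes $q=O(T^3n^2)$ queries of width $w\le2T$. Whenever the reduction succeeds, Lemma 3 gives the class of an exposed string. The last term in Lemma 1 is
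$$O\big(T^7n^4J^3\,2^{-n/3}\big)=O\big(n^42^{-n/12}\big).$$
Taking $r=J-1$ gives the first bound. Taking $r=Kn+1$ gives the second, since $qe^{-n}$ is absorbed in the error. If $Kn+1>J$, the second bound is trivial. ∎

*Proof of Theorem 2.* Let $F=(\nabla_{\theta_1}f_1,\dots,\nabla_{\theta_h}f_h)$ be the game gradient of the input, and let $\Phi(\theta)$ be the projection of $\theta-F(\theta)$ onto the cube. Suppose $\|\Phi(\theta)-\theta\|\le\tau$. By the projection inequality and convexity, no player can gain more than $\tau(\|F(\theta)\|+\sqrt d)$.

Both $\|F\|$ and the Lipschitz constant of $\Phi$ are polynomial in $d$ and $L$. Fact 3 therefore gives a matching, with $n$ polynomial in $d$ and $\log(L/\eta)$, in which every exposed string $v$ yields an $\eta$-equilibrium $\theta^v$.

If $B$ is not $\mathsf{Nash}$, let $c(v)$ be the color that Section 2.2 attaches to $\theta^v$. On the other strings, give $c$ a fixed value. This color is computable at polynomial cost. For $\mathsf{Payoff}$ and $\mathsf{Improve}$, it needs one evaluation at $\theta^v$.

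For $\mathsf{Bargain}$, write $b_i(\theta)=\eta+\delta_i-f_i(\theta)$ and $b^*=b(\theta^{\rm NB})$. First-order optimality in (3) and concavity of the $b_i$ give

$$\sum_i\frac{b_i(\theta)-b_i^*}{b_i^*}\le0\qquad\text{for all }\theta. \tag{11}$$

At $\theta=\theta^v$, this yields $b_i^*\ge\eta/h$. Below $\eta/h$, replace the logarithm by its second-order Taylor polynomial at that point. The modified logarithm is increasing, and its second derivative is at most $-1/4$ on $(-\infty,2]$.

The modified objective is concave and bounded by a polynomial in $h/\eta$. By (11), its value at $\theta$ lies at least $\|b(\theta)-b^*\|^2/8$ below its value at $\theta^{\rm NB}$. Fact 2, with accuracy $\varepsilon^2/128$, thus supplies the point $\theta^\circ$.

There are at most $K^+(B)\le K^-(A)$ colors. One call to $A$ on the instance of Lemma 3 returns the color of an exposed string, and Section 2.2 turns it into a correct answer to $B$.

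If $B=\mathsf{Nash}$ and $K^-(A)\ge2^n$, give every string its own class. The call then returns an exposed string $v$, and hence the equilibrium $\theta^v$. ∎
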